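\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fedshuffle}{\textsc{FedShuffle}\xspace}
\newcommand{\fedavg}{\textsc{FedAvg}\xspace}

\title{Freezing the Gradients: A Short Convergence Proof for \fedshuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

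\begin{document}
\maketitle

\begin{abstract}
\fedshuffle \citep{horvath2022} is a federated optimization method in which an
arbitrary random set of clients, with datasets of different sizes, runs several
reshuffled epochs per round. Its known analysis estimates the drift of the local
iterates and the second moment of the server update in two long calculations. We
give a proof that needs neither. The total error of a round is one quadratic form
in the local gradients, and a three-line argument shows that it is at most $8/3$
times its value when all gradients are frozen at the server's iterate. The
strongly convex, convex and non-convex rates then follow from a single recursion,
with the original step size range and the original exponent in the linear rate. We
also correct a lost factor of the smoothness constant and a misprinted exponent in
the published statement, and show by example that the corrections are necessary.
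\end{abstract}

\section{Introduction}

In \emph{federated learning}, a server and $n$ clients fit a model to data that
stays with the clients. If client $i$ stores the dataset $\cD_i$, and $f_{ij}$ is
the loss on its $j$-th example, the task is
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\ f(x)=\sum_{i=1}^n w_if_i(x),\qquad
 f_i=\frac1{|\cD_i|}\sum_{j=1}^{|\cD_i|}f_{ij},\qquad
 w_i=\frac{|\cD_i|}{|\cD|},\qquad |\cD|=\sum_{i=1}^n|\cD_i|.
\end{equation}
\citet{horvath2022} designed \fedshuffle, a variant of \fedavg
\citep{mcmahan2017}, to solve \eqref{eq:problem} when the datasets are unbalanced,
the clients reshuffle their data, and only some clients take part in each round.
Their main result, Theorem~5.1, gives its rate of convergence for strongly convex,
convex and non-convex losses.

The difficulty is that local gradients are evaluated at points that depend on the
order of the data. This dependence enters two quantities: the \emph{drift} of the
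local iterates, and the \emph{second moment} of the server update. The original
proof bounds them one after the other. Each bound takes apart a triple sum over
clients, epochs and steps, and interleaves smoothness with a variance computation.

We bound their weighted sum instead. It is a quadratic form in the local
gradients, and it controls the distance from those gradients to their values at
the server's iterate. We can therefore replace all the gradients by these
\emph{frozen} values at once, at the price of a constant factor. After that, the
local iterates play no further role. Table~\ref{tab:compare} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to \citet{horvath2022}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Original proof & This paper\\
\midrule
Second moment of the true update & seven-step estimate (Lemma C.1) & Lemma~\ref{lem:freeze}\\
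Drift of the true local iterates & separate estimate (Lemma C.2) & the same inequality\\
Random permutations & exact variance formula (Lemma B.5) & sign of one correlation\\
Non-convex losses & second recursion & the same recursion\\
Summing over rounds & two lemmas (B.2, B.3) & one telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A comparison principle.} The error of a round is at most $8/3$ times
that of the frozen round (Lemma~\ref{lem:freeze}). The proof uses no convexity, no
bound on heterogeneity, and no property of the permutations.
\item \textbf{One short proof for three regimes.} Appendix~\ref{app:proof} derives
the whole theorem from this principle. It invokes no outside result beyond
Jensen's inequality and the quadratic upper bound for smooth functions.
\item \textbf{A corrected statement.} Section~\ref{sec:published} lists the
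differences from the printed theorem. One family of quadratics shows that each of
them is forced.
\end{itemize}

\section{Related Work}

\textbf{Local methods.} The closest work is \citet{horvath2022}. Its proof, which
also appears in \citet{horvath2022thesis}, is the only one we know for this
theorem. It follows the plan that \citet{karimireddy2020} used for \fedavg: a
progress lemma containing a second moment estimate, and then a drift lemma. Recent
analyses keep this plan. For example, \citet{wang2026} study \fedavg with unbiased
gradients under a weaker noise condition, and bound three error terms in three
lemmas.

\textbf{Random reshuffling.} \citet{mishchenko2020} simplified the single-machine
theory. In their non-convex analysis, they compare the gradients of an epoch with
those at its starting point, and so bound the drift by a fraction of itself plus a
variance. \citet{horvath2022} use the same device for the drift.
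Lemma~\ref{lem:freeze} descends from it; what we add is its application to the
entire error of the round, server step included. \citet{malinovsky2022} combine
reshuffling with client sampling and a server step size. They treat equal
datasets, one local epoch and uniform cohorts, with a separate theorem for each
regime. \citet{li2025} analyze general data and client orders in the non-convex
case through partial sums of gradients at the start of an epoch. See
\citet{emmanouilidis2027} for a survey.

\textbf{Borrowed tools.} The remaining ingredients are known, and we prove each
where it is used. Inequality \eqref{eq:sampling} is due to \citet{horvath2019}.
Inequality \eqref{eq:threepoint} is the perturbed strong convexity of
\citet{karimireddy2020}; for $\mu=0$ it is essentially the shifted-point oracle of
\citet{devolder2014}. Measuring progress by a general smooth potential goes back
to \citet{polyak1973}. The averaging weights and the tuning of the step size
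follow \citet{stich2019} and \citet{karimireddy2020}.

\section{Notation and Assumptions}

We keep the setting of \citet{horvath2022}. The value $f^\star=\inf f$ is finite,
and in the convex cases it is attained at a point $x^\star$. The inequalities
below are required for all $i,j$ and all $x,y\in\R^d$.

\begin{assumption}[$\mu$-convexity, $\mu\ge0$]\label{as:convex}
$f_{ij}(x)\ge f_{ij}(y)+\inp{\nabla f_{ij}(y)}{x-y}+\frac\mu2\norm{x-y}^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$\norm{\nabla f_{ij}(x)-\nabla f_{ij}(y)}\le L\norm{x-y}$, where $L>0$.
\end{assumption}

\begin{assumption}[Gradient similarity]\label{as:similar}
For some $G\ge0$ and $B\ge1$,
\[
 \sum_iw_i\norm{\nabla f_i(x)}^2\le G^2+B^2\norm{\nabla f(x)}^2 .
\]
In the convex cases, the larger right side $G^2+2LB^2(f(x)-f^\star)$ suffices.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:variance}
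$\frac1{|\cD_i|}\sum_j\norm{\nabla f_{ij}(x)-\nabla f_i(x)}^2
\le\sigma_i^2+P_i^2\norm{\nabla f_i(x)}^2$.
\end{assumption}

The participating clients form a random set $\cS\subseteq\{1,\dots,n\}$, with any
law for which $p_i=\Pr[i\in\cS]>0$ for all $i$. Writing
$\mathbf P_{ij}=\Pr[i,j\in\cS]$, we fix numbers $s_i\ge0$ such that
\begin{equation}\label{eq:eso}
 \mathbf P-pp^\top\preceq\operatorname{Diag}(p_1s_1,\dots,p_ns_n).
\end{equation}

\section{The \fedshuffle Algorithm}

The parameters are the number of epochs $E$ and the local and global step sizes
$\eta_l$ and $\eta_g$. Consider a round that starts at $x=x^r$. Client $i$
concatenates $E$ uniformly random permutations of its losses into a list
$\phi_{i,0},\dots,\phi_{i,K_i-1}$, where $K_i=E|\cD_i|$. The next iterate
$x^+=x^{r+1}$ is given by\footnote{The published pseudocode has a minus sign in
the server step. The sign used here is the one analyzed in the published proof.}
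\[
 y_{i,0}=x,\qquad
 y_{i,k+1}=y_{i,k}-\frac{\eta_l}{|\cD_i|}\nabla\phi_{i,k}(y_{i,k}),\qquad
 x^+=x+\eta_g\sum_{i\in\cS}\frac{w_i}{p_i}\,(y_{i,K_i}-x).
\]
The set $\cS$ and the permutations are drawn independently, and afresh in every
round. For the analysis we let the clients outside $\cS$ run as well, which does
not change $x^+$. We call $\gamma=E\eta_l$ and $\eta=E\eta_g\eta_l$ the effective
local and global step sizes.

\subsection{The Cost of a Round}

Fix $x$. An \emph{array} is a family $z=(z_{i,k})_{i\le n,\;0\le k<K_i}$ of
vectors that may depend on the permutations, but not on $\cS$. Define
\[
 (Tz)_{i,k}=\frac1{K_i}\sum_{t<k}z_{i,t},\qquad
 \bar z_i=\frac1{K_i}\sum_kz_{i,k},\qquad
 g(z)=\sum_{i\in\cS}\frac{w_i}{p_i}\bar z_i,\qquad
 \norm z_w^2=\E\sum_{i,k}\frac{w_i}{K_i}\norm{z_{i,k}}^2 .
\]
The \emph{true} array is $u_{i,k}=\nabla\phi_{i,k}(y_{i,k})$, and the
\emph{frozen} array is $\hat u_{i,k}=\nabla\phi_{i,k}(x)$. In this notation, the
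round is
\begin{equation}\label{eq:round}
 y=x-\gamma Tu,\qquad x^+=x-\eta\,g(u).
\end{equation}
The \emph{cost} of an array is the positive semidefinite quadratic form
\[
 \cC(z)=2L^2\gamma^2\norm{Tz}_w^2+L\eta\,\E\norm{g(z)}^2 .
\]
For $z=u$, its two terms measure the drift and the second moment of the update.

\section{Convergence Guarantees}

The rates involve $D=\norm{x^0-x^\star}^2$, $F=f(x^0)-f^\star$, and
\begin{gather*}
 M=\max_i\frac{s_iw_i}{p_i},\qquad P^2=\max_i\frac{P_i^2}{|\cD_i|},\qquad
 \sigma^2=\frac1{|\cD|}\sum_i\sigma_i^2,\\
 \beta=1+(1+P)B+MB^2,\qquad V=\frac{(E^2+P^2)G^2+\sigma^2}{E^2}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:variance} hold, and let $\eta_g\ge1$ and
$R\ge1$. In each case below there are a step size $\eta_l$ with
$\eta\le\frac1{4\beta L}$ and weights $v_0,\dots,v_{R-1}$ with the following
property. If $\bar x^R$ equals $x^r$ with probability proportional to $v_r$, then:
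\begin{itemize}
\item \textbf{Strongly convex:} under Assumption~\ref{as:convex} with $\mu>0$, and
for $R\ge4\beta L/\mu$,
\[
 \E f(\bar x^R)-f^\star\le\tilde\cO\left(\frac{MG^2}{\mu R}
 +\frac{LV}{\mu^2R^2\eta_g^2}+\mu D\exp\Big(-\frac{\mu R}{8\beta L}\Big)\right).
\]
\item \textbf{General convex:} under Assumption~\ref{as:convex} with $\mu=0$,
\[
 \E f(\bar x^R)-f^\star\le\cO\left(\frac{\sqrt{DM}\,G}{\sqrt R}
 +\frac{(LD^2V)^{1/3}}{(R\eta_g)^{2/3}}+\frac{LD\beta}R\right).
\]
\item \textbf{Non-convex:} with no further assumption,
\[
 \E\norm{\nabla f(\bar x^R)}^2\le\cO\left(\frac{\sqrt{FML}\,G}{\sqrt R}
 +\frac{(L^2F^2V)^{1/3}}{(R\eta_g)^{2/3}}+\frac{LF\beta}R\right).
\]
\end{itemize}
Here $\cO$ hides absolute constants, and $\tilde\cO$ also hides a squared logarithm.
\end{theorem}

The proof, in Appendix~\ref{app:proof}, has three steps. A round makes the
progress of a gradient step, up to the error $\eta\,\cC(u)$. Next,
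$\cC(u)\le\frac83\cC(\hat u)$. Finally, $\cC(\hat u)$ involves gradients at the
single point $x$, so Assumptions~\ref{as:similar} and~\ref{as:variance} bound it
directly. The last step also explains the form of $\beta$: the server contributes
$1+MB^2$, and the clients contribute $(1+P)B$. On the way we obtain the bound
\eqref{eq:master}, with explicit constants, for every $\eta\le\frac1{4\beta L}$.

\subsection{Relation to the Published Statement}\label{sec:published}

Theorem~\ref{thm:main} is Theorem~5.1 of \citet{horvath2022}, with the same
$\beta$, step size range, threshold on $R$ and exponential rate. The printed text
differs from ours in three places.
\begin{enumerate}
\item[(a)] Its three middle terms have $V/L$ in place of $V$. The factor $L$ is
lost in the last display of the proof of their Lemma~C.2. The two versions agree
if $L$ is regarded as a constant.
\item[(b)] Its exponential term has $\mu D^2$, although $D$ is already a squared
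distance. Their proof gives $\mu D$.
\item[(c)] It leaves $B\ge1$ implicit. This convention, which is that of
\citet{karimireddy2020}, is invoked in the last line of the proof of their
Lemma~C.1.
\end{enumerate}
None of these differences is a loss caused by our method.

\begin{proposition}\label{prop:necessary}
Each bound of Theorem~\ref{thm:main} becomes false if $V$ is replaced by $V/L$.
The first becomes false if $D$ is replaced by $D^2$. The first two become false if
$B<1$ is allowed.
\end{proposition}

The examples are in Appendix~\ref{app:examples}, which the proof of the theorem
does not use. Remark~\ref{rem:smallB} shows that the non-convex bound does extend
to $B<1$.

\section{Conclusion}

The drift and the second moment in a round of \fedshuffle are easier to bound
together than separately. Their weighted sum is comparable to its value for frozen
gradients, and this one fact handles the dependence created by local reshuffling
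in all three regimes. It would be interesting to find a similar comparison for the
momentum variant of \citet{horvath2022}, which we have not treated. Its local
trajectories may be too long to freeze at a single point.

\begin{thebibliography}{13}

\bibitem[Devolder et~al.(2014)]{devolder2014}
O.~Devolder, F.~Glineur, and Yu.~Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Mathematical Programming}, 146:37--75, 2014.

\bibitem[Emmanouilidis(2027)]{emmanouilidis2027}
K.~Emmanouilidis.
Random reshuffling: General analysis and improved rates.
arXiv:2612.42798, 2027.

\bibitem[Horv\'ath(2022)]{horvath2022thesis}
S.~Horv\'ath.
\emph{Better Methods and Theory for Federated Learning: Compression, Client
Selection and Heterogeneity}. PhD thesis, arXiv:2207.00392, 2022.

\bibitem[Horv\'ath and Richt\'arik(2019)]{horvath2019}
S.~Horv\'ath and P.~Richt\'arik.
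Nonconvex variance reduced optimization with arbitrary sampling.
In \emph{ICML}, 2019.

\bibitem[Horv\'ath et~al.(2022)]{horvath2022}
S.~Horv\'ath, M.~Sanjabi, L.~Xiao, P.~Richt\'arik, and M.~Rabbat.
FedShuffle: Recipes for better use of local work in federated learning.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2204.13169.

\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{ICML}, 2020.

\bibitem[Li et~al.(2025)]{li2025}
Y.~Li, X.~Lyu, and Z.~Liu.
A unified analysis of stochastic gradient descent with arbitrary data permutations
and beyond. arXiv:2501.16117, 2025.

\bibitem[Malinovsky et~al.(2022)]{malinovsky2022}
G.~Malinovsky, K.~Mishchenko, and P.~Richt\'arik.
Server-side stepsizes and sampling without replacement provably help in federated
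optimization. arXiv:2201.11066, 2022.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: Simple analysis with vast improvements.
In \emph{NeurIPS}, 2020.

\bibitem[Polyak and Tsypkin(1973)]{polyak1973}
B.~T. Polyak and Ya.~Z. Tsypkin.
Pseudogradient adaptation and training algorithms.
\emph{Automation and Remote Control}, 34, 1973.

\bibitem[Stich(2019)]{stich2019}
S.~U. Stich.
Unified optimal analysis of the (stochastic) gradient method.
arXiv:1907.04232, 2019.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu.
On federated averaging with partial participation under a general variance
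condition. arXiv:2611.14239, 2026.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Convergence Analysis (Proof of Theorem~\ref{thm:main})}\label{app:proof}

Throughout, $0<\gamma\le\eta\le\frac1{4\beta L}$. We use a potential $\Phi$ and an
error measure $Q$:
\[
 (\Phi,Q)=
 \begin{cases}
  \big(L\norm{x-x^\star}^2,\ 2L(f(x)-f^\star)\big)&\text{in the convex cases},\\[2pt]
  \big(2(f(x)-f^\star),\ \norm{\nabla f(x)}^2\big)&\text{in the non-convex case, where we set }\mu=0.
 \end{cases}
\]
Smoothness gives $f^\star\le f(x-\nabla f(x)/L)\le f(x)-\norm{\nabla f(x)}^2/(2L)$.
So in every case $\nabla\Phi$ is $2L$-Lipschitz, and
\begin{equation}\label{eq:Q}
 \norm{\nabla f(x)}^2\le Q(x),\qquad
 \sum_iw_i\norm{\nabla f_i(x)}^2\le G^2+B^2Q(x).
\end{equation}

\subsection{One Round}

Here $x$ is fixed, and expectations are over the finitely many outcomes of one
round. The indicators of the events $i\in\cS$ have mean $p$ and covariance matrix
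$\mathbf P-pp^\top$. Fixing the permutations and applying \eqref{eq:eso} to each
coordinate of $g(z)$, we get for every array $z$
\begin{equation}\label{eq:sampling}
 \E_\cS\,g(z)=\sum_iw_i\bar z_i,\qquad
 \E_\cS\norm{g(z)}^2\le\Big\lVert\sum_iw_i\bar z_i\Big\rVert^2
 +M\sum_iw_i\norm{\bar z_i}^2 .
\end{equation}

\begin{lemma}[descent]\label{lem:descent}
$\E\,\Phi(x^+)\le\big(1-\frac{\mu\eta}2\big)\Phi(x)-\eta Q(x)+\eta\,\cC(u)$.
\end{lemma}

\begin{proof}
Smoothness of $\Phi$ gives
$\Phi(x^+)\le\Phi(x)-\eta\inp{\nabla\Phi(x)}{g(u)}+L\eta^2\norm{g(u)}^2$. By
\eqref{eq:round}, it remains to show that
\begin{equation}\label{eq:angle}
 \inp{\nabla\Phi(x)}{\E g(u)}\ge Q(x)+\tfrac\mu2\Phi(x)-2L^2\norm{y-x}_w^2 .
\end{equation}
Note that $\E g(u)=\E\sum_{i,k}\frac{w_i}{K_i}u_{i,k}$, and that
$\sum_{i,k}\frac{w_i}{K_i}\phi_{i,k}=f$ because each loss is listed $E$ times.

In the non-convex case, Jensen's inequality and smoothness therefore give
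\[
 2\inp{\nabla f(x)}{\E g(u)}\ge\norm{\nabla f(x)}^2-\norm{\E g(u)-\nabla f(x)}^2
 \ge Q(x)-L^2\norm{y-x}_w^2 .
\]
In the convex cases, split $x-x^\star$ into $x-y_{i,k}$ and $y_{i,k}-x^\star$.
Apply smoothness to the first part and $\mu$-convexity to the second:
\begin{align}
 \inp{u_{i,k}}{x-x^\star}
 &\ge\phi_{i,k}(x)-\phi_{i,k}(x^\star)-\tfrac L2\norm{x-y_{i,k}}^2
   +\tfrac\mu2\norm{y_{i,k}-x^\star}^2\notag\\
 &\ge\phi_{i,k}(x)-\phi_{i,k}(x^\star)-L\norm{x-y_{i,k}}^2
   +\tfrac\mu4\norm{x-x^\star}^2.\label{eq:threepoint}
\end{align}
The second line uses $\norm{a+b}^2\le2\norm a^2+2\norm b^2$ and $\mu\le L$.
Multiplying by $2Lw_i/K_i$, summing and taking expectations gives \eqref{eq:angle}.
\end{proof}

The next lemma replaces both the drift estimate and the second moment estimate.

\begin{lemma}[freezing]\label{lem:freeze}
$\cC(u)\le\frac83\,\cC(\hat u)$.
\end{lemma}

\begin{proof}
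For any array $z$, Jensen's inequality and \eqref{eq:sampling} give
$\norm{Tz}_w^2\le\norm z_w^2$ and $\E\norm{g(z)}^2\le(1+M)\norm z_w^2$. Since
$2L^2\gamma^2\le L\eta$ and $2+M\le\beta$,
\[
 \cC(z)\le L\eta(2+M)\norm z_w^2\le\tfrac14\norm z_w^2 .
\]
By smoothness and \eqref{eq:round},
\[
 \norm{u-\hat u}_w^2\le L^2\norm{y-x}_w^2=L^2\gamma^2\norm{Tu}_w^2\le\tfrac12\,\cC(u).
\]
As $\cC$ is a positive semidefinite quadratic form, we conclude that
\[
 \cC(u)\le2\,\cC(\hat u)+2\,\cC(u-\hat u)\le2\,\cC(\hat u)+\tfrac14\,\cC(u).\qedhere
\]
\end{proof}

\begin{lemma}[frozen cost]\label{lem:frozen}
$\cC(\hat u)\le\frac14Q(x)+L\eta MG^2+2L^2\gamma^2V$.
\end{lemma}

\begin{proof}
The frozen gradients of client $i$ average to $\nabla f_i(x)$. So
\eqref{eq:sampling} and \eqref{eq:Q} give
\[
 \E\norm{g(\hat u)}^2\le MG^2+(1+MB^2)Q(x).
\]
Now fix $i$ and put $\zeta_t=\hat u_{i,t}-\nabla f_i(x)$. Within an epoch these
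vectors are exchangeable and sum to zero. Hence $\E\zeta_t=0$, and for distinct
$t,t'$ in the same epoch,
$(|\cD_i|-1)\E\inp{\zeta_t}{\zeta_{t'}}=-\E\norm{\zeta_t}^2\le0$. Completed epochs
contribute nothing to $\sum_{t<k}\zeta_t$, so this sum has mean zero and second
moment at most $|\cD_i|\,\E\norm{\zeta_0}^2$. By Assumption~\ref{as:variance},
\[
 \E\norm{(T\hat u)_{i,k}}^2\le\norm{\nabla f_i(x)}^2
 +\frac{\sigma_i^2+P_i^2\norm{\nabla f_i(x)}^2}{E^2|\cD_i|}.
\]
Averaging with the weights $w_i/K_i$ and using \eqref{eq:Q}, we obtain
\[
 \norm{T\hat u}_w^2\le\Big(1+\frac{P^2}{E^2}\Big)\big(G^2+B^2Q(x)\big)+\frac{\sigma^2}{E^2}
 \le V+(1+P)^2B^2Q(x).
\]
Insert the two bounds into $\cC(\hat u)$. Since $2L\gamma(1+P)B\le1$, the
coefficient of $Q(x)$ is
\[
 L\eta(1+MB^2)+2L^2\gamma^2(1+P)^2B^2\le L\eta\beta\le\tfrac14.\qedhere
\]
\end{proof}

\subsection{Convergence Rates}

Let $q=1-\mu\eta/2\in(0,1]$ and $\Phi_r=\E\,\Phi(x^r)$. The three lemmas combine to
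\[
 \E Q(x^r)\le\frac3\eta\,(q\Phi_r-\Phi_{r+1})+8L\eta MG^2+16L^2\gamma^2V .
\]
With the weights $v_r=q^{-r-1}$, the first term telescopes. Moreover
$v_r\ge e^{\mu\eta(r+1)/2}$, so
$\eta\sum_{r<R}v_r\ge\int_0^{\eta R}e^{\mu s/2}\,ds$. As $\gamma=\eta/\eta_g$,
\begin{equation}\label{eq:master}
 \E Q(\bar x^R)\le\frac{3\Phi_0}{\int_0^{\eta R}e^{\mu s/2}\,ds}
 +8L\eta MG^2+\frac{16L^2\eta^2V}{\eta_g^2}.
\end{equation}
It remains to choose $\eta$. We may assume $\Phi_0>0$, since otherwise $x^0$ is
optimal and can be given all the weight. In the minima below, an entry with a zero
denominator is omitted.

\paragraph{General convex and non-convex cases.} The integral equals $\eta R$. Take
\[
 \eta=\min\bigg\{\Big(\frac{\Phi_0}{LMG^2R}\Big)^{1/2},\
 \Big(\frac{\Phi_0\eta_g^2}{L^2VR}\Big)^{1/3},\ \frac1{4\beta L}\bigg\}.
\]
Bounding $1/\eta$ by the sum of the three reciprocals, we get from \eqref{eq:master}
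\[
 \E Q(\bar x^R)\le11\,G\sqrt{\frac{LM\Phi_0}R}
 +19\,\frac{(L^2\Phi_0^2V)^{1/3}}{(R\eta_g)^{2/3}}+\frac{12\beta L\Phi_0}R .
\]
With $\Phi_0=2F$, this is the non-convex bound. With $\Phi_0=LD$, division by $2L$
gives the general convex bound.

\paragraph{Strongly convex case.} Take $\eta=2\tau/(\mu R)$, where
\[
 \tau=\min\Big\{\frac{\mu R}{8\beta L},\ \log\Big(e+\frac{\mu D}N\Big)\Big\},\qquad
 N=\frac{MG^2}{\mu R}+\frac{LV}{\mu^2R^2\eta_g^2}.
\]
Then $\eta\le\frac1{4\beta L}$, and $\tau\ge\frac12$ because $R\ge4\beta L/\mu$.
In particular $e^\tau-1\ge\frac38e^\tau$. Dividing \eqref{eq:master} by $2L$ gives
\[
 \E f(\bar x^R)-f^\star\le2\mu De^{-\tau}+32\tau^2N
 \le2\mu D\exp\Big(-\frac{\mu R}{8\beta L}\Big)+34N\log^2\Big(e+\frac{\mu D}N\Big),
\]
where the last term is absent if $N=0$. This proves Theorem~\ref{thm:main}.\qed

\section{Discussion of the Corrections (Proof of Proposition~\ref{prop:necessary})}
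\label{app:examples}

Fix an integer $\kappa\ge1$ and numbers $\lambda>0$ and $c\ge0$. Let
$n=d=\kappa^2$ and $E=\eta_g=1$. With $e_i$ the $i$-th basis vector, give client
$i$ the two losses
\[
 \lambda\Big(\tfrac12x^\top A_ix\pm c\,\inp{e_i}x\Big),\qquad
 A_i=I+(\kappa-1)e_ie_i^\top .
\]
Sample the clients independently with $p_i=\kappa^{-3}$, and take $s_i=1-p_i$.
Then $\mu=\lambda$, $L=\lambda\kappa$, $P=0$, $\sigma^2=\lambda^2c^2/2$ and
$M=\kappa(1-\kappa^{-3})$. Also
\begin{equation}\label{eq:example}
 f(x)=\frac{\lambda a}2\norm x^2\ \text{ with }\ a=1+\frac{\kappa-1}{\kappa^2}\in[1,2],
 \qquad\sum_iw_i\norm{\nabla f_i(x)}^2\le2\lambda^2\norm x^2\le\frac{4L}\kappa f(x).
\end{equation}
Put $h=\lambda\eta_l/2$. The epoch of client $i$ ends at
$(I-hA_i)^2x+\epsilon_ih^2\kappa c\,e_i$, where $\epsilon_i$ is a uniform random
sign. Since $w_i/p_i=\kappa$,
\[
 x^+=Jx+h^2\kappa^2c\sum_{i\in\cS}\epsilon_ie_i,
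\]
where the matrix $J$ depends only on $\cS$ and
$\E J=\frac1n\sum_i(I-hA_i)^2\succeq(1-4h)I$. Choose $\norm{x^0}=1$ and
$c^2=8(16R/\kappa)^3$. By Jensen's inequality and $\E|\cS|=1/\kappa$, the moments
$m_r=\E\norm{x^r}^2$ satisfy
\[
 m_{r+1}\ge\max\{1-8h,0\}\,m_r+8h\,(16Rh)^3 .
\]
If $16Rh\ge1$, induction gives $m_r\ge1$. Otherwise
$m_r\ge(1-8h)^r\ge1-8hR\ge\frac12$ for $r\le R$. Thus, for every step size and all
weights,
\begin{equation}\label{eq:lower}
 \E f(\bar x^R)-f^\star\ge\lambda/4,\qquad
 \E\norm{\nabla f(\bar x^R)}^2\ge\lambda^2/2 .
\end{equation}

\paragraph{(a) The factor $L$.} Let $\kappa=1$ and $\lambda=R^2$. Then $G=M=0$,
$B=1$, $\beta=2$ and $V=\cO(R^7)$. With $V/L$ in place of $V$, the three bounds
would be $\tilde\cO(R)$, $\cO(R^{5/3})$ and $\cO(R^{11/3})$. For large $R$ they
contradict the lower bounds $R^2/4$, $R^2/4$ and $R^4/2$ from \eqref{eq:lower}.

\paragraph{(b) The power of $D$.} Let $\kappa=\lambda=1$ and $R=8$, but take $c=0$
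and let $x^0\to0$. The strongly convex bound would be $\tilde\cO(D^2)$. However,
$\eta\le\frac1{4\beta L}$ means $h\le\frac1{16}$, so
$f(x^r)=\frac12(1-h)^{4r}D\ge\frac12(15/16)^{32}D$ for all $r\le R$.

\paragraph{(c) The condition on $B$.} Let $\lambda=1$, $\kappa=k^2$ and $R=k^3$
for an integer $k\ge16$. By \eqref{eq:example}, the convex form of
Assumption~\ref{as:similar} holds with $G=0$ and $B^2=2/\kappa$. Then $\beta\le4$,
$R\ge4\beta L/\mu$, $L/R=1/k$ and $LV/R^2=\cO(1/k)$. Both convex bounds would tend
to zero as $k\to\infty$, contradicting \eqref{eq:lower}.\qed

\begin{remark}\label{rem:smallB}
Appendix~\ref{app:proof} uses $B\ge1$ only through $2+M\le\beta$. So for every
$B\ge0$, the theorem holds with $\max\{\beta,2+M\}$ in place of $\beta$. In the
non-convex case this adds a term $\cO(LFM/R)$, which can be removed. If
$B^2\ge\frac12$, then $M\le2\beta$. If $B^2<\frac12$, then
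Assumption~\ref{as:similar} gives $\norm{\nabla f}^2\le2G^2$ everywhere, and
$\min\{G^2,LFM/R\}\le G\sqrt{FML/R}$, which is the first term of the bound.
\end{remark}

\end{document}
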